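# Causal inference when versions of treatment are scarce

Claude

*Autonomous unpublished manuscript*

## Abstract

Versions of a treatment, such as surgeons or donor organs, are often in limited supply. The version a patient receives then depends on who else is treated. We study this setting for $N$ patients whose bounded outcomes depend only on their own treatment and version, when each treatment has its own $d$ scarce versions and an unlimited default. The main target is the mean outcome that patients would have if each were given a treatment while the others' treatments stayed as they are.

Suppose versions are allocated to maximize a sum of patient scores less a cost of supply. Under independent randomization, the ordinary weighted estimator obeys exactly the variance formula that holds without interference, in every population, if and only if the versions are substitutes in supply. Its error is then of order $N^{-1/2}$ for every $d$, and no data on versions are needed. The same condition is necessary and sufficient for a unique equilibrium always to exist when patients accept or decline treatment, by arbitrary rules, according to the version on offer.

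Two further results mark the limits. Under deferred acceptance with $d\ge6$ and randomization by a fair coin, the minimax mean squared error is of order $\min(1,d/\sqrt N)$. Under score-maximizing allocation with capacities, a study of a random half of the population can estimate the mean outcome of treating everyone uniformly consistently if $d=o(N^{1/3})$. No such study can, whatever its design, if $d\ge(N\log^2N)^{1/3}$.

## 1. Introduction

The stable unit treatment value assumption (Rubin, 1980) excludes both multiple versions of treatment and interference between units. VanderWeele and Hernán (2011) showed that the first exclusion can often be dropped. If each patient has a fixed version that he or she would receive under each treatment, and confounding is controlled, ordinary estimators recover the effect of treatment as it is actually delivered. The versions need not be recorded.

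Their motivating example shows why the version may not be fixed. They study surgery as a whole, rather than surgery by the best surgeon, in part because one surgeon cannot operate on everyone. But then one more referral may move a second patient to another surgeon, who must release a third patient, and so on. A single patient's treatment can change every other treated patient's outcome. Multiple versions thus create interference, and we may ask whether the ordinary analysis survives.

Existing theory covers this situation only in part. Sävje, Aronow and Hudgens (2021) obtain consistency under unknown interference when the average unit is linked to a vanishing fraction of the others. Rates for network experiments likewise deteriorate as the network becomes dense (Kandiros, Harshaw and Sävje, 2026). Work on markets allows everyone to interact, but through a fixed number of prices or types and under regularity conditions on a limiting market (Bright, Delarue and Lobel, 2025; Munro, Kuang and Wager, 2025; Munro, 2026). Bounds based on uniform convergence over prices grow with the number of goods (Hsu et al., 2016). Boutilier et al. (2024) study limited capacity in a queueing model of a service. With surgeons or organs, however, there may be about as many distinct versions as patients, and there need be no limiting market.

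We show that the answer depends on how versions are allocated. Section 2 gives the notation. Section 3 characterizes the supply conditions under which competition for versions can be ignored when allocation maximizes a score. That result is exact in finite populations and restricts neither the number of versions nor the extent of interference. Section 4 gives the minimax rate under stable matching, where competition cannot be ignored. Section 5 determines, up to a logarithmic factor, how many versions can be tolerated in estimating the effect of treating everyone. Section 6 contains an illustration and section 7 a discussion. Proofs are in the supplementary materials.

## 2. Potential Outcomes When Versions of Treatment Are Scarce

Let $j=1,\dots,N$ index patients and let $A_j\in\{0,1\}$ denote treatment. Each treatment has its own versions and its own supply of them. We can therefore consider one treatment at a time, and we write everything for treatment 1.

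The versions are $0,1,\dots,d$. Version 0 is a default in unlimited supply, such as a place on a waiting list. Let $Y_j(k)\in[0,1]$ be the outcome of patient $j$ under version $k$. These potential outcomes are fixed and otherwise arbitrary.

An allocation rule gives a version to each member of any set of treated patients. For a set $S$, let

$$K_j(S)=\text{the version that } j \text{ receives when the treated set is } S\cup\{j\}.$$

We call this the *offer* to $j$. It does not depend on whether $j$ belongs to $S$. When $S=\{j:A_j=1\}$ we write simply $K_j$, and we observe $Y_j=Y_j(K_j)$ for $j\in S$. Our main target is

$$\theta=\frac1N\sum_{j=1}^N Y_j(K_j).$$

The difference between $\theta$ and its analogue for treatment 0 is the overall treatment effect (7) of VanderWeele and Hernán (2011), with each counterfactual version evaluated at the others' actual treatments. It is also the assignment-conditional effect of Sävje et al. (2021). It addresses the question of a patient who can choose the treatment but not the surgeon. Note that $\theta$ is random, and that it involves a different counterfactual allocation for each untreated patient.

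If patient $j$ is treated with probability $\pi_j$, the ordinary estimator and its ordinary variance estimator are

$$\hat\theta=\frac1N\sum_{j\in S}\frac{Y_j}{\pi_j},\qquad \hat V=\frac1{N^2}\sum_{j\in S}\frac{1-\pi_j}{\pi_j^2}\,Y_j^2 .$$

We now describe the allocation rules. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$ and let $e_0=0$. An allocation $\mu=(\mu_j:j\in S)$ has *caseload* $x(\mu)=\sum_{j\in S}e_{\mu_j}$. A *cost function* is a map $c:\mathbb Z^d\to\mathbb R\cup\{\infty\}$ whose domain $D=\{c<\infty\}$ is a finite set of nonnegative vectors, contains every $e_k$, and contains $y$ whenever $0\le y\le x\in D$. Patient $j$ has a real *score* $w_j(k)$ for version $k$. The *score-maximizing rule* chooses

$$\mu^S=\arg\max_\mu\Big\{\sum_{j\in S}w_j(\mu_j)-c(x(\mu))\Big\}.\tag{1}$$

Ties are broken by a small generic perturbation of the scores, fixed before treatment is assigned, so that maximizers are unique. Scores need not be related to outcomes or known to the investigator.

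We speak of *capacities* $m_1,\dots,m_d$ when $c$ is zero on $\{0\le x\le m\}$ and infinite elsewhere. Then (1) is the optimal assignment problem. It includes any rule that goes down a fixed list of patient–version pairs and accepts a pair when the patient is unplaced and the version has room: give the $i$th pair score $2^{-i}$, the default score 0 and unlisted pairs a negative score. First come, first served is such a rule. So is giving each organ in turn to the waiting patient of highest priority for it.

We say that versions are *substitutes* if, for all $x,y$ in the domain and all $k$ with $x_k>y_k$, there is an $l$, with $l=0$ or $x_l<y_l$, such that

$$c(x)+c(y)\ge c(x-e_k+e_l)+c(y+e_k-e_l).\tag{2}$$

This is $M^\natural$-convexity, the counterpart for costs of the gross substitutes condition (Murota, 2003, 2016). It holds for capacities, for convex congestion costs, and for nested limits on surgeons, hospitals and regions. It fails under economies of scale and can fail under overlapping limits.

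## 3. When Competition for Versions Can Be Ignored

Our main result links the condition on supply to two apparently unrelated properties.

**Theorem 1.** Let $c$ be a cost function and let versions be allocated by (1). The following are equivalent.

(i) Versions are substitutes.

(ii) For every finite population, all scores and all functions $g_j:\{0,\dots,d\}\to\{0,1\}$, exactly one set $S$ satisfies

$$S=\{j:g_j(K_j(S))=1\}.\tag{3}$$

(iii) For every finite population, all scores, all potential outcomes and independent randomization with any probabilities $\pi_j\in(0,1)$,

$$\mathrm E(\hat\theta-\theta)^2=\frac1{N^2}\sum_{j=1}^N\mathrm E\Big\{\frac{1-\pi_j}{\pi_j}\,Y_j(K_j)^2\Big\}.\tag{4}$$

Formula (4) is the one that would hold if each patient's version had been drawn before randomization. No covariance terms appear, although all $N$ offers may depend on one another's treatments.

In (ii), each patient accepts or declines treatment according to the version on offer, while the offers depend on who accepts. The rules $g_j$ are unrestricted and may conflict with the scores. Simultaneous binary choices generally can have several solutions or none (Tamer, 2003). Here they always have exactly one.

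Both properties come from the following fact about optimal allocations.

**Lemma 1.** Suppose versions are substitutes and are allocated by (1). For any two distinct sets $S$ and $T$, some patient $j$ who belongs to exactly one of them has $K_j(S)=K_j(T)$.

Property (ii) lets us allow the version on offer to confound treatment. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and suppose that

$$A_j=1\{U_j\le\pi_j(K_j)\}\quad\text{for all } j,\qquad 0<\eta\le\pi_j(k)\le1.\tag{5}$$

By Theorem 1 these equations determine the treatments. Independent randomization is the case in which $\pi_j(k)$ does not vary with $k$. In $\hat\theta$, $\hat V$ and (4) we now read $\pi_j$ as $\pi_j(K_j)$.

**Theorem 2.** Suppose versions are substitutes, are allocated by (1), and (5) holds. For arbitrary real functions $b_j$, the variables $X_j=\{A_j-\pi_j(K_j)\}\,b_j(K_j)$ satisfy

$$\mathrm E\prod_{j\in J}X_j=0\quad\text{for every nonempty set } J.\tag{6}$$

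Moreover $\mathrm E(\hat\theta-\theta)=0$, formula (4) holds, $\mathrm E\hat V=\mathrm E(\hat\theta-\theta)^2$, and for every $t>0$

$$pr(|\hat\theta-\theta|\ge t)\le2\exp(-2N\eta^2t^2).\tag{7}$$

Inequality (7) has the same constant as Hoeffding's inequality without interference. In a randomized trial it gives a confidence interval that requires no knowledge of the versions, their number, the scores or the costs.

If both arms of a trial have scarce versions that satisfy these conditions, (7) applies to each arm and the two error bounds add. If the control has a single version with outcome $Y_j^0$, and $\pi_j<1$, the error of the estimated contrast is itself $N^{-1}\sum_jX_j$, with $b_j=Y_j(k)/\pi_j+Y_j^0/(1-\pi_j)$. Then (6) applies to the contrast directly.

The usual normal interval for $\theta$ is also valid if the versions are not too numerous.

**Theorem 3.** Consider a sequence of populations with allocation by (1) under capacities, and independent randomization with $\pi_j\ge\eta>0$. If $d=o(\sqrt N)$ and $\liminf N\,\mathrm E\hat V>0$, then $(\hat\theta-\theta)/\hat V^{1/2}$ converges in distribution to a standard normal variable.

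Without substitutes the failure can be complete. Let $d=2$, with scores 1 for both scarce versions and 0 for the default. On $\{x\ge0:x_1+x_2\le N\}$ let the cost be 0 at $(n,0)$ for even $n$, 0 at $(0,n)$ for odd $n$, and $2N$ elsewhere. All treated patients then receive one version, and all untreated patients are offered the other. The outcomes under that other version are never seen, so no estimator of $\theta$ is uniformly consistent under randomization by a fair coin.

## 4. Allocation of Versions by Stable Matching

The last example is artificial, but the same phenomenon can arise under a widely used rule. Suppose each patient ranks some of the $d$ scarce versions above the default, and each version has a capacity and a strict priority order over patients. Under deferred acceptance (Gale and Shapley, 1962), treated patients apply down their lists. Each version holds its highest-priority applicants up to capacity and rejects the rest.

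Let patients be randomized independently with probability $1/2$. Let $R(N,d)$ be the minimax mean squared error for $\theta$ over all lists, priorities, capacities and potential outcomes. The estimator may use the treatments, the observed outcomes and all lists, priorities and capacities.

**Theorem 4.** Under deferred acceptance and this design,

$$\mathrm E(\hat\theta-\theta)^2\le\min\Big\{1,\ \frac1N+\frac d{4\sqrt N}\Big\}.$$

There are universal constants $\gamma>0$ and $N_0$ such that, for $N\ge N_0$ and $d\ge6$,

$$R(N,d)\ge\gamma\min\{1,\ d/\sqrt N\}.$$

The ordinary estimator thus attains the minimax rate, and uniformly consistent estimation is possible if and only if $d=o(\sqrt N)$. With the same capacities and a score-maximizing rule, the mean squared error is at most $1/N$ for every $d$.

For fixed $d$ the slow rate is due to rare events on which the error is large. When $d$ is of order $\sqrt N$ those events have probability bounded away from zero. That one extra applicant can move an entire stable matching is known from Ashlagi, Kanoria and Leshno (2017). Our construction makes this happen at each of order $\min(d,\sqrt N)$ consecutive values of the number treated.

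## 5. The Effect of Treating Everyone

VanderWeele and Hernán (2011) also raise a policy question: what would outcomes be if a treatment were given to the whole population by the available surgeons? Under (1) with capacities $m_1,\dots,m_d$, let $\mu^*$ be the allocation when all $N$ patients are treated, and let

$$\theta_{\rm all}=\frac1N\sum_jY_j(\mu_j^*).$$

Unlike $\theta$, this quantity reflects the full competition among patients.

If everyone's scores are known in advance, one can compute $\mu^*$ first and randomize afterwards, and there is no interference. We consider instead a pilot study that enrolls each patient independently with probability $1/2$ and learns nothing about the others. A natural design treats the enrolled set $S$, allocates by (1) with capacities $\lfloor m_k/2\rfloor$, and reports $\hat\theta=(2/N)\sum_{j\in S}Y_j$.

**Theorem 5.** (a) For all scores, capacities and potential outcomes, this design satisfies

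$$\mathrm E(\hat\theta-\theta_{\rm all})^2\le9d^3/N.$$

(b) There are universal constants $\gamma>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $d\ge\log^3N$. Let $\tilde\theta$ be any estimator based on the capacities and on the scores and all potential outcomes of the enrolled patients. Then for some scores, capacities and potential outcomes,

$$\mathrm E(\tilde\theta-\theta_{\rm all})^2\ge\gamma\min\Big\{1,\ \frac{d^3}{N\log^2N}\Big\}.$$

Any experiment on the enrolled patients, adaptive or not, can be simulated from the information in (b). The lower bound therefore covers every design for the pilot. It holds even when allocation is first come, first served.

The critical number of versions is thus $N^{1/3}$, up to a logarithmic factor that we have not determined. To see where the exponent comes from, note that sampling leaves the demand for each version uncertain by about $\sqrt{N/d}$. Excess demand from $d$ versions can accumulate, and each excess patient can displace about $d$ others. About $d^{3/2}\sqrt N$ patients are then affected.

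## 6. Illustration

Consider two surgeons with one place each, and four patients whose scores for the two surgeons are $(2,-1)$, $(5,4)$, $(-1,2)$ and $(4,5)$. The default has score 0. Solving (1) gives the following offers.

| Patient | Usual offer | Exception |
|---|---|---|
| 1 | surgeon 1 | default, if 2 and at least one of 3, 4 are treated |
| 2 | surgeon 1 | surgeon 2, if 1 is the only other patient treated |
| 3 | surgeon 2 | default, if 4 and at least one of 1, 2 are treated |
| 4 | surgeon 2 | surgeon 1, if 3 is the only other patient treated |

Every offer depends on other patients' treatments. There is hence no order, even an adaptive one, in which each offer is determined by the earlier treatments, as the usual martingale argument would require. Let the outcome be 1 in the exceptional case and 0 otherwise, and randomize by a fair coin. Over the sixteen assignments, $4(\hat\theta-\theta)$ equals $-2,-1,0,1,2$ with frequencies $1,4,6,4,1$. The mean squared error is $1/16$. Formula (4) gives $(3/8+1/8+3/8+1/8)/16$, which is the same.

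A second example shows how strong the interference may be. Take $N$ versions with one place each, filled in order as treated patients arrive. Let $Y_j(k)=1$ if $k-1>(j-1)/2$ and 0 otherwise. With a fair coin, $\theta$ is the fraction of time that a simple random walk is positive, which converges in distribution to the arcsine law. Neither $\theta$ nor $\hat\theta$ approaches a constant, yet by (7) their difference is of order $N^{-1/2}$.

## 7. Discussion

VanderWeele and Hernán (2011) closed by comparing multiple versions with interference. When versions are scarce the two are parts of one problem. Their conclusion that versions may go unrecorded extends to score-maximizing allocation of substitutes, with the usual precision. It weakens sharply under stable matching, and it does not extend to the policy of treating everyone when versions are numerous.

Several ideas in the proofs have antecedents. The prices used for Lemma 1 are the largest equilibrium prices of Gul and Stacchetti (1999). For unit capacities, no default, and sets of sizes $d$ and $d-1$, that lemma is the transversal property of matching fields (Sturmfels and Zelevinsky, 1993; Bernstein and Zelevinsky, 1993; see also Loho and Smith, 2020). The link between unique fixed points and probabilities that sum to one, in systems with no causal order, appears in Baumeler and Wolf (2016). The passage from product identities such as (6) to tail bounds and normal limits follows Azuma (1967) and McLeish (1974). Theorem 5(b) uses priors with matching moments, as in Cai and Low (2011).

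The results have limitations. We assumed known treatment probabilities and separate supplies for the two treatments. Other patients affect an outcome only through the version received, so any effect of workload on a surgeon's performance must be captured in the definition of the version. When both arms have scarce versions, (4) holds for each arm but does not give the covariance between them. Finally, the lower bounds concern worst cases, and particular markets may behave better.

## Supplementary Materials

We use three published facts.

**(F1)** If two functions $h_1,h_2$ on $\mathbb Z^d$ with finite nonempty domains satisfy (2), so does their infimal convolution $z\mapsto\min_y\{h_1(y)+h_2(z-y)\}$ (Murota, 2003, Theorems 6.13 and 6.15).

**(F2)** Let a nonempty family of subsets of a finite set be closed under taking subsets. Suppose that whenever $I,J$ are members with $|I\setminus J|=1$ and $|J\setminus I|=2$, some element of $J\setminus I$ can be added to $I$ within the family. Then the family consists of the independent sets of a matroid (Schrijver, 2003, Theorem 39.1).

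**(F3)** Let $c$ be a function on 0–1 vectors whose domain is the family of independent sets of a matroid. Then $c$ satisfies (2) if, for every $x$ and all distinct $k,l,v$ outside its support,

$$c(x+e_k+e_l)+c(x)\ge c(x+e_k)+c(x+e_l),\tag{A1}$$

$$c(x+e_k+e_l)+c(x+e_v)\ge\min\{c(x+e_k+e_v)+c(x+e_l),\ c(x+e_l+e_v)+c(x+e_k)\}\tag{A2}$$

(Murota, 2016, Theorem 3.3, applied to $-c$).

For a set $S$ of patients and $z\in\mathbb Z^d$, define

$$c_S(z)=\min_\mu\Big\{c(z+x(\mu))-\sum_{j\in S}w_j(\mu_j)\Big\},$$

where $\mu$ ranges over allocations of $S$. This is finite at every $e_k$, since all patients can be given the default. For a function $f$ of the treatments, $\Delta_if$ denotes its value at $A_i=1$ minus its value at $A_i=0$.

### Proof of Lemma 1

The function with value $-w_j(k)$ at $-e_k$, for $k=0,\dots,d$, and $\infty$ elsewhere satisfies (2), because the exchange can simply swap the two points. The function $c_S$ is the infimal convolution of $c$ with these functions for $j\in S$. By (F1), every $c_S$ satisfies (2).

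Put $\tilde c=c_{S\cap T}$. Then $c_S$ and $c_T$ are obtained from $\tilde c$ by minimizing over allocations of $S\setminus T$ and $T\setminus S$ respectively. Define

$$p_k=c_S(e_k)-c_S(0),\qquad p'_k=c_T(e_k)-c_T(0),\qquad \delta_k=p_k-p'_k,$$

so that $\delta_0=0$. Interchanging $S$ and $T$ if necessary, we may assume either that $\max_k\delta_k>0$, or that $\delta=0$ and $S\setminus T$ is nonempty.

We first show that for all $k,l\in\{0,\dots,d\}$,

$$c_S(e_k-e_l)-c_S(0)\ge p_k-p_l.\tag{A3}$$

This is immediate if $l=0$, if $l=k$, or if the left side is infinite. Otherwise apply (2) for $c_S$ to the points $e_l$ and $e_k-e_l$ in coordinate $l$. The second index must be 0 or $k$. Either choice gives $c_S(e_l)+c_S(e_k-e_l)\ge c_S(0)+c_S(e_k)$, which is (A3).

Let $x$ be the caseload of $S\setminus T$ under $\mu^S$. Using that same allocation to bound $c_S(e_k-e_l)$ from above, we obtain from (A3)

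$$\tilde c(x+e_k-e_l)-\tilde c(x)\ge p_k-p_l.\tag{A4}$$

Next let $j\in S\setminus T$ have $\mu^S_j=k$. Moving only $j$ to version $l$ shows that $c_S(e_k-e_l)\le c_S(0)+w_j(k)-w_j(l)$. By (A3), $k$ therefore maximizes $w_j(l)-p_l$ over $l$. Since $j\notin T$, uniqueness in (1) implies that $K_j(T)$ is the unique maximizer of

$$w_j(l)-p'_l=w_j(l)-p_l+\delta_l.$$

Hence, if $k$ also maximizes $\delta$, then $K_j(T)=k=K_j(S)$.

It remains to find a maximizer of $\delta$ that is held by a member of $S\setminus T$. If $\delta=0$, any member will do. Otherwise let $k$ be a maximizer, so that $\delta_k>0$ and $k\ne0$. We are done if $x_k>0$, so suppose $x_k=0$.

Let $\nu$ be an allocation of $T\setminus S$ that attains $c_T(e_k)$, and put $y=e_k+x(\nu)$. Then $y\ge0$ and $y_k>x_k$. By (2) for $\tilde c$, there is an $l$, with $l=0$ or $x_l>y_l$, such that

$$\tilde c(y-e_k+e_l)-\tilde c(y)\le\tilde c(x)-\tilde c(x+e_k-e_l)\le p_l-p_k,$$

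where the last step is (A4). Using $\nu$ to bound $c_T(e_l)$ shows that the left side is at least $p'_l-p'_k$. Thus $\delta_l\ge\delta_k>0$. So $l$ is a maximizer, $l\neq0$, and $x_l>y_l\ge0$. ∎

### Proof of Theorem 1, (i) implies (ii)

Suppose distinct sets $S$ and $T$ both solved (3). The patient given by Lemma 1 would belong to both or to neither, a contradiction. So there is at most one solution.

Now choose all the values $g_j(k)$ by independent fair coins. Each of the $2^N$ sets solves (3) with probability $2^{-N}$, so the expected number of solutions is one. The number never exceeds one, and every choice of the $g_j$ has positive probability. It therefore always equals one. ∎

### Proof of Theorem 2, and of Theorem 1, (ii) implies (iii)

We use only property (ii). Take numbers $q_j(k)\in[0,1]$ and put $g_j(k)=1\{U_j\le q_j(k)\}$. The events "$S$ solves (3)" partition the sample space, so

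$$\sum_S\ \prod_{j\in S}q_j(K_j(S))\prod_{j\notin S}\{1-q_j(K_j(S))\}=1.\tag{A5}$$

When $q=\pi$, the summand is the probability that $S$ is treated. As (A5) is a polynomial identity, it holds for all real $q_j(k)$. Substituting $q_j=\pi_j+t_j\pi_j(1-\pi_j)b_j$ gives

$$\mathrm E\prod_j(1+t_jX_j)=1\quad\text{for all real } t_1,\dots,t_N.\tag{A6}$$

Comparing coefficients proves (6).

Now take $b_j(k)=Y_j(k)/\pi_j(k)$, so that $\hat\theta-\theta=N^{-1}\sum_jX_j$. By (6) the $X_j$ have mean zero and are uncorrelated. Both $X_j^2$ and $A_j(1-\pi_j)b_j^2$ differ from $\pi_j(1-\pi_j)b_j^2$ by the product of $A_j-\pi_j$ and a function of $K_j$. Such products have mean zero by (6). This proves (4) and the statement about $\hat V$.

For (7), fix a real $\lambda$. Let $M_j(k)$ be the mean of $\exp[\lambda\{B-\pi_j(k)\}b_j(k)]$ when $B$ is Bernoulli with probability $\pi_j(k)$. By Hoeffding's lemma, $M_j(k)\le\exp\{\lambda^2/(8\eta^2)\}$. For a given value of $K_j$, the ratio $e^{\lambda X_j}/M_j(K_j)$ is an affine function of $A_j$ with Bernoulli mean one. It thus has the form $1+(A_j-\pi_j)\tilde b_j(K_j)$. By (A6) the product of these ratios has mean one, whence

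$$\mathrm E\exp\Big(\lambda\sum_jX_j\Big)\le\exp\{N\lambda^2/(8\eta^2)\}.$$

Markov's inequality with $\lambda=\pm4\eta^2t$ gives (7). ∎

### Proof of Theorem 1, (iii) implies (i)

Say that a patient *wants $k$ at score $s$* if the scores are $s$ for $k$, 0 for the default, and sufficiently negative for all other versions. Those other versions are never used in $c_R(z)$ for $z\ge0$, because moving a patient to the default keeps the caseload in $D$, and $c$ is bounded on $D$.

We claim that for every set $R$ of patients, and all $k,l\ge1$, possibly equal,

$$c_R(e_k+e_l)+c_R(0)\ge c_R(e_k)+c_R(e_l).\tag{A7}$$

Suppose not. Add a patient $i$ who wants $k$ at score $c_R(e_k)-c_R(0)-\epsilon$, and a patient $j$ who wants $l$ at score $c_R(e_l)-c_R(0)-\epsilon$. For small $\epsilon>0$, each receives the default when treated with $R$ alone, and both receive scarce versions when treated together with $R$. These comparisons are strict and so survive the breaking of ties.

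Let the outcomes of $i$ and $j$ be 0 under the default and 1 otherwise, and let all other outcomes be 0. Under independent randomization $A_j$ is independent of $K_j$, so the right side of (4) is the sum of the diagonal terms in the expansion of the left. The two sides therefore differ by

$$2N^{-2}(1-\pi_i)(1-\pi_j)\,\mathrm E\{\Delta_jY_i(K_i)\,\Delta_iY_j(K_j)\}.$$

The expectation tends to 1 as the treatment probabilities in $R$ tend to 1. This contradicts (iii) and proves (A7).

Fix $x\in D$. Let $R$ contain, for each $k$, exactly $x_k$ patients who want $k$ at score $H$. For $z\ge0$, as $H\to\infty$,

$$c_R(z)+H\sum_kx_k\longrightarrow c(x+z)\quad\text{in }\mathbb R\cup\{\infty\}.$$

So (A7) gives (A1) for all $k,l\ge1$. If we add to $R$ one patient who wants $v$ at score $t$, the same limit gives

$$\phi(e_k+e_l)+\phi(0)\ge\phi(e_k)+\phi(e_l),\qquad\phi(z)=\min\{c(x+z),\ c(x+z+e_v)-t\}.$$

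Suppose (A2) failed for some $k,l,v\ge1$, not necessarily distinct. Its left side would be finite, so $x+e_k$ and $x+e_l$ would lie in $D$. We could then choose $t$ with

$$c(x+e_k+e_l)+c(x+e_v)-c(x+e_k)-c(x+e_l)<t<\min_{u\in\{k,l\}}\{c(x+e_u+e_v)-c(x+e_u)\}.$$

For this $t$,

$$\phi(e_k)+\phi(e_l)=c(x+e_k)+c(x+e_l)>c(x+e_k+e_l)+c(x+e_v)-t\ge\phi(e_k+e_l)+\phi(0),$$

a contradiction. Thus (A1) and (A2) hold for $x\in D$, with repeated indices allowed. They are trivial for other $x\ge0$.

Give each version as many labelled places as its largest caseload in $D$. Define the cost of a set of places to be $c$ at its vector of counts. The domain of this set function is closed under taking subsets, and by (A2) and (F2) it is a matroid. By (F3) the set function satisfies (2). Representing $x$ and $y$ by the first $x_k$ and the first $y_k$ places of each version yields (2) for $c$. ∎

### A lemma on displacement

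**Lemma 2.** Under (1) with capacities, changing one capacity by one changes the versions of at most $d$ patients. Adding one patient changes the versions of at most $d$ others.

*Proof.* Let $\mu$ and $\mu'$ be optimal for capacities $m$ and $m+e_k$, with caseloads $x$ and $x'$. On the vertices $0,\dots,d$, draw an arc from $\mu_j$ to $\mu'_j$ for each patient who moves. The arcs decompose into cycles and simple paths, each path leading from a version with a net loss to one with a net gain.

Take one cycle or path, and interchange its patients' versions between $\mu$ and $\mu'$. The sum of the two total scores is unchanged, so by uniqueness the two new allocations cannot both be feasible. Their caseloads lie coordinatewise between $x$ and $x'$. Infeasibility is therefore possible only for a path that ends at $k$, and only if $x_k=m_k$. In that case $x'_k-x_k\le1$, so the decomposition consists of at most one path. It has at most $d$ arcs.

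For the other patients, adding a patient who receives $k\ge1$ is the same as lowering $m_k$ by one. Adding one who receives the default changes nothing. ∎

### Proof of Theorem 3

Let $X_j=(A_j-\pi_j)Y_j(K_j)/\pi_j$, so that $|X_j|\le1/\eta$. Put $Q=N^2\hat V$ and $s^2=\mathrm EQ$, which is of exact order $N$. By Lemma 2, changing one treatment changes $Q$ by at most $(d+1)/\eta^2$. The Efron–Stein inequality gives $\mathrm{var}(Q)=O(d^2N)=o(N^2)$, so $Q/s^2\to1$ in probability. Also

$$\sum_jX_j^2=Q-\sum_j(A_j-\pi_j)Y_j(K_j)^2/\pi_j.$$

By (6) the last sum has second moment $O(N)$. Hence $\sum_jX_j^2/s^2$, which is bounded, tends to 1 in probability.

For real $t$, (6) and the expansion of the logarithm give

$$1=\mathrm E\prod_j\Big(1+\frac{\mathrm itX_j}s\Big)=\mathrm E\exp\Big\{\frac{\mathrm it}s\sum_jX_j+\frac{t^2}{2s^2}\sum_jX_j^2+O(N^{-1/2})\Big\},$$

with a uniformly bounded remainder of the stated order. Thus $\mathrm E\exp(\mathrm it\sum_jX_j/s)\to e^{-t^2/2}$. Since $(\hat\theta-\theta)/\hat V^{1/2}=\sum_jX_j/Q^{1/2}$, the result follows. ∎

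### Proof of Theorem 4

The result of deferred acceptance does not depend on the order of applications (Dubins and Freedman, 1981).

*Upper bound.* Let $\rho_j\in\{0,\dots,d\}$ be the position of $K_j$ on patient $j$'s list, with the default last. Letting an added patient apply after all the others have been placed shows that $\Delta_i\rho_j\ge0$.

Put $\epsilon_j=2A_j-1$ and $f_j=Y_j(K_j)$. Then $\hat\theta-\theta=N^{-1}\sum_j\epsilon_jf_j$, which is at most 1 in absolute value. For $i\ne j$,

$$\mathrm E(\epsilon_i\epsilon_jf_if_j)=\tfrac14\mathrm E(\Delta_jf_i\,\Delta_if_j)\le\tfrac14\mathrm E\Delta_i\rho_j.$$

Moreover,

$$\sum_i\mathrm E\Delta_i\rho_j=2\,\mathrm E\Big\{(\rho_j-d/2)\sum_i\epsilon_i\Big\}\le d\sqrt N.$$

Summing over $j$ and adding the diagonal terms gives the bound.

*Lower bound: construction.* Let $\kappa\le1$ be a small constant chosen below, and set

$$h=\min\{\lfloor d/3\rfloor-1,\ \lfloor\kappa\sqrt N\rfloor\},\qquad r=2h+2,\qquad m=\lfloor N/(2r)\rfloor.$$

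There are $r$ *main* versions of capacity $m$, indexed modulo $r$, and $h+1$ *exits* of capacity one. This uses $3h+3\le d$ versions. Form $r$ groups of $2m$ patients. Any remaining patients have empty lists.

Group $t$ ranks the main versions in the order $t,t+1,\dots,t+r-1$. We say that its application to $t+s$ is at *stage* $s$. Exit $i$ is inserted in each group's list just after stage $2i-1$. Main versions give priority to higher stages. All other priorities are fixed arbitrarily.

Let $Z_t$ be the number treated in group $t$. Call the treated set *balanced with excess $M$* if $\sum_t(Z_t-m)=M$ and the sum of $Z_t-m$ over every cyclic interval of groups is less than $m$.

*Claim.* If the treated set is balanced with excess $M\in\{1,\dots,h+1\}$, then every treated member of a group receives either an exit or a main version at stage $2M-2$ or $2M-1$.

To prove this, make applications one at a time and put $s=2M-1$. Someone is eventually rejected at stage $s$. Otherwise $rm+M$ patients would occupy the $rm+M-1$ places of the main versions and exits $1,\dots,M-1$.

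Stop just after the first such rejection, and let the rejected patient belong to group $t$. Nobody has yet applied beyond stage $s$. Let $H_u$ be the number of group $u$ held at stage $s$. A main version that has rejected someone at a given stage is full and holds only patients at that stage or higher. Hence $H_t=m$.

If $H_u>0$, version $u+s-1$ has rejected someone at stage $s-1$. It is therefore filled by members of group $u$ at stage $s-1$ and of group $u-1$ at stage $s$. It follows that

$$H_{u-1}\ge m-(Z_u-H_u)=H_u-(Z_u-m).$$

By balance and induction from $H_t=m$, every $H_u$ is positive. So all main versions are full and hold only stages $s-1$ and $s$. The rejected patient has already been refused by exits $1,\dots,M-1$, so these are full too. That patient is thus the only one unplaced and takes exit $M$, and the algorithm ends. This proves the claim.

*Probability of balance.* Let $G$ be the event that the excess lies in $\{1,\dots,h\}$ and every cyclic interval sum is less than $m-1$. List the $n=2rm$ group members by group, and let $W_i=\sum_{j\le i}(A_j-1/2)$. For large $N$ we have $n\ge N/2$, and Stirling's formula gives $pr(W_n=M)\ge\gamma_1/\sqrt N$ for $1\le M\le\sqrt N$.

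Apply Kolmogorov's inequality to the first half of the walk, and bound the largest point probability of the independent second half. This gives

$$pr\Big(W_n=M,\ \max_{i\le n/2}|W_i|>B\sqrt N\Big)\le\frac{\gamma_2}{B^2\sqrt N}.$$

The same bound holds with $\max_{i\ge n/2}|W_n-W_i|$. Here $\gamma_1,\gamma_2$ are universal. Fix $B$ with $2\gamma_2/B^2\le\gamma_1/2$. Then for each $M\in\{1,\dots,h\}$, with probability at least $\gamma_1/(2\sqrt N)$, we have $W_n=M$ and $\max_i|W_i|\le(B+1)\sqrt N$.

On this event every cyclic interval sum is at most $3(B+1)\sqrt N$. Since $m\ge\sqrt N/(8\kappa)-1$, this is less than $m-1$ for a small enough universal $\kappa$. Hence $pr(G)\ge\gamma_1h/(2\sqrt N)$.

*Risk.* Let $\xi_0,\dots,\xi_h$ be independent fair 0–1 variables, independent of treatment. Let a main version received at stage $s$ give outcome $\xi_{\lfloor s/2\rfloor}$, and let all other outcomes be 0.

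On $G$ with excess $M$, the claim shows that the observed outcomes involve only $\xi_{M-1}$. Adding any untreated group member gives a balanced set with excess $M+1$. That patient's offer is therefore an exit or has outcome $\xi_M$. There are $rm-M\ge N/3$ such patients.

Since $A_j$ is a fair coin independent of $K_j$, the expected number of untreated patients offered an exit equals the expected number of treated patients in exits. This is at most $h+1$. So, outside an event of probability at most $12(h+1)/N$, at most $N/12$ untreated patients are offered an exit.

On the rest of $G$, the coefficient of $\xi_M$ in $\theta$ is at least $1/4$, and the posterior variance of $\theta$ is at least $1/64$. The Bayes risk, and hence $R(N,d)$, is at least

$$\frac1{64}\Big\{\frac{\gamma_1h}{2\sqrt N}-\frac{12(h+1)}N\Big\}.$$

For large $N$ we have $h\ge\min(d/8,\ \kappa\sqrt N/2)$, and the result follows. ∎

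### Proof of Theorem 5

(a) We may assume $d\le N$, since the error is at most 2. Let $n_k$ be the number of patients with $\mu_j^*=k$, and let $Z_k$ be the number of them enrolled. Put $m'_k=Z_k$ if $n_k=m_k$, and $m'_k=\max(Z_k,\lfloor m_k/2\rfloor)$ otherwise.

By linear programming duality there are nonnegative prices, zero at the default and at versions with $n_k<m_k$, such that each $\mu_j^*$ maximizes score minus price. The same prices show that $\mu^*$ restricted to $S$ is optimal for $S$ under capacities $m'$. For every $k$,

$$|m'_k-\lfloor m_k/2\rfloor|\le|Z_k-n_k/2|+1/2.$$

By Lemma 2, the pilot allocation therefore differs from $\mu^*$ on at most $d\sum_{k\ge1}(|Z_k-n_k/2|+1/2)$ patients. The root mean square of this number is at most

$$d\sum_{k=1}^d(\sqrt{n_k}+1)/2\le d\sqrt{dN}.$$

The quantity $(2/N)\sum_{j\in S}Y_j(\mu^*_j)$ has mean $\theta_{\rm all}$ and variance at most $1/N$. So the root mean squared error of $\hat\theta$ is at most $(1+2d^{3/2})/\sqrt N\le3d^{3/2}/\sqrt N$.

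(b) Set

$$r=\min\{\lfloor d/2\rfloor,\ \lceil(N\log^2N)^{1/3}\rceil\},\quad n=\lfloor N/(3r)\rfloor,\quad L=\lceil4\log N\rceil,\quad h=\lfloor\sqrt{n/(2L)}\rfloor.$$

As $N\to\infty$, uniformly in $d\ge\log^3N$, we have $h\to\infty$ and $r/L^2\to\infty$, and eventually $hL\le n/2$.

*Construction.* There are $r$ *sources* and $r$ *relays*. All have capacity $n$, except that relay 1 has capacity $n+b$ for an integer $b\ge0$ chosen below. Patients are served in the following order, each taking the first listed version that has room.

- First come $r$ blocks of $2n$ patients. In block $k$, a uniformly random subset of size $n+u_k$ is *active* and lists source $k$, then relay 1, then the default. The rest of the block list only the default.
- Then come groups $1,\dots,r$ of $n$ patients each. Group $i$ lists relay $i$, then relay $i+1$ if $i<r$, then the default.
- Any remaining patients list only the default.

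This rule has the form (1). Give the $j$th patient scores $2\cdot5^{-j}$ and $5^{-j}$ for the listed scarce versions, 0 for the default, and $-5^{-j}$ otherwise. Let a member of group $i$ have outcome 0 at relay $i$ and 1 elsewhere, and let all other outcomes be 0.

When everyone is treated, $F=\sum_ku_k^+$ patients overflow the sources. They displace $\min\{n,(F-b)^+\}$ members of group 1, and the same number is displaced from each later group. Thus

$$\theta_{\rm all}=\frac rN\min\{n,(F-b)^+\}.\tag{A8}$$

Consider two priors. In both, the $u_k$ are independent copies of $h(B-L)$, where $B$ is binomial$(2L,1/2)$. One prior conditions $B$ to be even and the other conditions it to be odd.

*The priors give almost the same data.* Given the numbers of active and inactive patients enrolled from each block, the distribution of the data does not depend on the $u_k$. Given $u_k=u$, these two numbers have joint characteristic function $z^{n+u}\zeta^{n-u}$, where $z=(1+e^{\mathrm i\alpha})/2$ and $\zeta=(1+e^{\mathrm i\beta})/2$. By the binomial theorem, the characteristic functions under the two priors differ by

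$$2(z\zeta)^{n-hL}\{(\zeta^h-z^h)/2\}^{2L}.$$

Put $v=|1-z|^2+|1-\zeta|^2$. Since $|z|^2=1-|1-z|^2$, and likewise for $\zeta$, we have $|z\zeta|^2\le e^{-v}$. Also $|\zeta^h-z^h|^2\le2h^2v$. The difference thus has modulus at most

$$2e^{-nv/4}(h^2v/2)^L\le2e^{-L}(2h^2L/n)^L\le2e^{-L}.$$

By Fourier inversion, each point probability differs by at most $2e^{-L}$. There are at most $N^2$ points per block and at most $N$ independent blocks. The total variation distance between the two distributions of the data is therefore at most $N^3e^{-L}\le1/N$.

*The priors give different targets.* The second forward difference of $i\mapsto(i-L)^+$ is the indicator of $i=L-1$. Hence

$$\Big|\sum_{i=0}^{2L}(-1)^i\binom{2L}i(i-L)^+\Big|=\binom{2L-2}{L-1}.$$

The two prior means of $F$ thus differ by

$$\Gamma=rh\,2^{1-2L}\binom{2L-2}{L-1}\ge\frac{rh}{4\sqrt L}.$$

Conditioning on parity at most doubles a second moment, so under either prior $\mathrm{var}(F)\le rh^2L=o(\Gamma^2)$. Let $b$ be an integer nearest to the midpoint of the two means. By Chebyshev's inequality and (A8), with probability tending to one, $\theta_{\rm all}=0$ under one prior and $\theta_{\rm all}\ge\tau$ under the other, where

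$$\tau=\frac rN\min(n,\Gamma/4)\ge\gamma_3\min\Big\{1,\ \frac{d^{3/2}}{\sqrt N\log N}\Big\}$$

for a universal $\gamma_3>0$.

Comparing $\tilde\theta$ with $\tau/2$ gives a test between the two priors. By the total variation bound, its two error probabilities sum to at least $1-1/N$. Under one of the priors, therefore, $|\tilde\theta-\theta_{\rm all}|\ge\tau/2$ with probability at least $1/2-o(1)$. For large $N$, some population in the support of that prior has mean squared error at least $\tau^2/12$. ∎
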